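\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pk}{\mathbb P^k}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Sharp Truncation Rank for Stable\\ Multi-Task Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-task policy evaluation when the value functions of $N$ tasks on $d$ states span a subspace of dimension $r$. Bai, Zeng, Romberg and Doan proposed to run temporal difference (TD) learning while bootstrapping from the rank-$k$ truncated singular value decomposition of the iterate, and stated that this converges for every $k\ge r$. We show that it does not, and we determine how large $k$ must be. For fixed $r$ and discount factor $\gamma$, the rank beyond which the method converges on every Markov chain is
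\[
\frac{r\ln d}{2\operatorname{arccosh}(1/\gamma)}+\mathcal O(\ln\ln d).
\]
Just below this rank there are problems on which it fails with positive probability from every initialization.

For truncated value iteration, the same formula holds with $\ln(1/\gamma)$ in place of $\operatorname{arccosh}(1/\gamma)$. Small step sizes therefore reduce the required rank from linear in the horizon to its square root. With a sufficient rank, we also prove an $\mathcal O(1/t)$ error bound whose leading term involves $k(d+N)$ rather than $dN$. No singular value gap, incoherence or mixing condition is needed.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) agents that face many related tasks often learn a shared representation together with their value functions. The truncated singular value decomposition (SVD) method of Bai et al.~\cite{bai} is a basic instance of this idea. At each step it keeps the $k$ leading singular directions of the current value estimates and bootstraps from them. Two questions were raised in \cite{bai}: whether the truncation can destabilize TD learning, and whether it provably accelerates it.

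The first question concerns the deadly triad of bootstrapping, function approximation and off-policy weighting \cite{baird,tvr}. The SVD weights all states equally, which is off-policy unless the uniform distribution is stationary. With fixed features, this mismatch can make TD learning diverge. Here the features follow the iterates, and \cite{bai} concluded that any $k\ge r$ is stable. Their argument treats the transition matrix as non-expansive in the Euclidean norm, which holds only when it is doubly stochastic.

This paper asks how many learned features make bootstrapping stable on an arbitrary chain. Let $h=1/(1-\gamma)$ be the horizon. Our contributions are as follows.

\begin{itemize}
\item \textbf{A Sharp Threshold}: We identify the required rank, including its leading constant. For long horizons the leading term is about $r\sqrt{h/8}\,\ln d$. The lower bound disproves Theorems 1 and 2 of \cite{bai} as stated, for the same algorithm and step size.
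\item \textbf{Rank-Dependent Convergence}: A rank of order $r\sqrt h\ln(dh)$ gives the rate $\mathcal O(1/t)$ on every chain. For the truncated iterate, the leading constant is $k(d+N)$ times factors that depend only on the horizon and the distribution mismatch.
\item \textbf{A Separation from Value Iteration}: With unit step sizes the leading term is about $(rh/2)\ln d$, even without sampling noise.
\end{itemize}

\subsection{Related Work}

\textbf{Low-Rank and Multi-Task RL.} The closest work is \cite{bai}. Wang, Yang and Su \cite{wys} learn a shared subspace by TD updates, assuming negative definite TD matrices and diverse tasks. Guo and Moothedath \cite{gm} estimate a low-rank reward matrix, and Stojanovic et al.~\cite{sjp} estimate low-rank value matrices from rollouts. The instability studied here is either excluded or avoided in these works.

\noindent\textbf{Stability of Off-Policy TD Learning.} For fixed features, stability of TD learning is a half-plane condition on eigenvalues \cite{gb}, and stability of fitted iteration is a disc condition \cite{pkbk}. Ghosh and Bellemare \cite{gb} show that singular vector features of the transition matrix need not be stable. They also show that orthogonalized Krylov features \cite{petrik} are stable when they are approximately invariant. In our setting the features change at every step, and the iteration is nonlinear and discontinuous. We know of no earlier matching bounds on the number of features it needs. As in Baird's example \cite{baird}, our hard instances send many states to one hub.

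\noindent\textbf{Matrix Equations and Dynamical Systems.} The alternating direction implicit (ADI) identity is a classical tool for bounding singular values of solutions of Sylvester equations \cite{penzl,bt,tw}. We apply it to an entire trajectory, with the changing projections as part of one coefficient. The lower bound uses balanced realizations of all-pass systems \cite{glover}. It also uses the principle that stochastic approximation enters an attainable attractor with positive probability \cite{benaim}. We prove the versions we need.

\section{Problem Formulation}

The $N$ tasks share $d$ states, a policy, a transition kernel and a discount factor $\gamma\in(0,1)$. Let $P\in\R^{d\times d}$ be the transition matrix under the policy, and let $R\in\R^{d\times N}$ contain the mean rewards. The goal is to estimate
\[
V_*=(I-\gamma P)^{-1}R,\qquad \operatorname{rank}(V_*)\le r.
\]
At each time $t$, for every state $s$ and task $i$, we observe a reward $R_t(s,i)\in[-1,1]$ with mean $R(s,i)$ and a next state $s'\sim P(s,\cdot)$. These pairs are independent across $(t,s,i)$, and their laws do not depend on $t$. We also treat rewards in $[0,1]$, the convention of \cite{bai}.

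We write $\|\cdot\|$ for the spectral norm and $c$ for absolute constants. Define
\[
h=\frac1{1-\gamma},\qquad \theta=\operatorname{arccosh}\frac1\gamma,\qquad C=\sup_{j\ge0}\|P^j\|^2.
\]
The number $C$ measures the mismatch between the chain and the uniform weighting. Since $\|A\|^2\le\|A\|_1\|A\|_\infty$, we have $1\le C\le d$.

\section{Safe Ranks for Truncated SVD with Temporal Difference Learning}

Let $\Pk$ denote the rank-$k$ truncated SVD. Then $\Pk(V_t)=V_tQ_t$, where $Q_t$ projects orthogonally onto $k$ leading right singular vectors of $V_t$. Ties are broken by any measurable rule, and $Q_t=I$ if $k\ge N$. Starting from a deterministic $V_0$, the algorithm of \cite{bai} performs
\[
V_{t+1}(s,i)=V_t(s,i)+\alpha_t\big(R_t(s,i)+\gamma\,\Pk(V_t)(s',i)-V_t(s,i)\big),\qquad \alpha_t=\frac h{t+h}.
\]
In matrix form, with a martingale difference $w_t$,
\begin{equation}\label{td}
V_{t+1}=(1-\alpha_t)V_t+\alpha_t(R+\gamma PV_tQ_t+w_t).
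\end{equation}

We call $k$ \emph{safe} if $\E\|V_t-V_*\|_F^2\to0$ for every problem with at most $d$ states and rank at most $r$, for every $N$ and every $V_0$. Let $k_{\rm TD}(d,r,\gamma)$ be the least $k_0\ge r$ such that all $k\ge k_0$ are safe. Define $k_{\rm VI}(d,r,\gamma)$ in the same way for truncated value iteration,
\begin{equation}\label{vi}
V_{t+1}=R+\gamma P\,\Pk(V_t).
\end{equation}

To analyze \eqref{td}, we separate the noise from the iterate. Given a time $t_0$ and any splitting $V_{t_0}=X_{t_0}+W_{t_0}$, we have $V_t=X_t+W_t$ for all $t\ge t_0$, where
\begin{equation}\label{split}
X_{t+1}=(1-\alpha_t)X_t+\alpha_t(R+\gamma PV_tQ_t),\qquad W_{t+1}=(1-\alpha_t)W_t+\alpha_tw_t.
\end{equation}

\section{Main Results}

Our first result shows that a rank logarithmic in the mismatch gives global convergence.

\begin{thm}\label{upper}
Fix $\bar\gamma\in(\gamma,1)$, and put $\bar h=1/(1-\bar\gamma)$, $\bar\theta=\operatorname{arccosh}(1/\bar\gamma)$ and $\beta=2h(1-\gamma/\bar\gamma)$. Suppose that $\beta\ne1$ and that, for some integer $m\ge1$,
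\begin{equation}\label{cond}
e^{\bar\theta m}\ge12\,m\,\bar h^{3/2}\sqrt C,\qquad k\ge(m+2)r.
\end{equation}
Then $\E\|V_t-V_*\|_F^2=\mathcal O(t^{-\min\{\beta,1\}})$ for every $V_0$. Moreover, if $k\ge c\,r\sqrt h\ln(2Ch)$, then the rate is $\mathcal O(1/t)$ and
\begin{equation}\label{speed}
\limsup_{t\to\infty}\ t\,\E\|\Pk(V_t)-V_*\|_F^2\le c\,C^2h^8\,k(d+N).
\end{equation}
\end{thm}

The exponent in \eqref{cond} cannot be improved as $\bar\gamma\downarrow\gamma$. Let $\Pi_*$ be the orthogonal projection onto the row space of $V_*$.

\begin{thm}\label{lower}
Let $\gamma\in(0,1)$ and $r\ge1$. Let $m\ge2$ be even, $k=mr$ and $N\ge k+r+1$. There is a problem of rank $r$, with deterministic transitions and
\[
d\le(mrh/\gamma)^c\,e^{2\theta m}
\]
states, on which \eqref{td} satisfies, for every $V_0$,
\[
\Pr\Big(\liminf_{t\to\infty}\|V_t(I-\Pi_*)\|>0\Big)>0.
\]
The same holds with rewards in $[0,1]$, for a problem of rank $r+1$ and truncation rank $k+1$.
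\end{thm}

By Fatou's lemma, neither the subspace error nor the value error tends to zero in mean square. For rewards in $[0,1]$ this already happens with rank $2$ and truncation rank $3$. We next state the counterpart for unit step sizes.

\begin{thm}\label{thmvi}
Let $m\ge2$. Iteration \eqref{vi} converges to $V_*$ if $h\sqrt C\gamma^{m+1}<1$ and $k\ge(m+1)r$. For $k=mr$, it has a nonconstant periodic orbit on a problem of rank $r$ with at most $6mr\gamma^{-2m}$ states.
\end{thm}

\begin{cor}\label{main}
For fixed $r$ and $\gamma$, as $d\to\infty$,
\[
k_{\rm TD}=\frac{r\ln d}{2\operatorname{arccosh}(1/\gamma)}+\mathcal O(\ln\ln d),\qquad
k_{\rm VI}=\frac{r\ln d}{2\ln(1/\gamma)}+\mathcal O(\ln\ln d).
\]
\end{cor}

To see this, take the least $m\ge1$ with $e^{\theta m}>12mh^{3/2}\sqrt d$. The first inequality in \eqref{cond} then holds for $\bar\gamma$ close to $\gamma$, so $k_{\rm TD}\le(m+2)r$. The largest even $m$ with $(mrh/\gamma)^ce^{2\theta m}\le d$ gives $k_{\rm TD}>mr$. Both choices equal $\ln d/(2\theta)+\mathcal O(\ln\ln d)$. Theorem~\ref{thmvi} gives $k_{\rm VI}$ in the same way. As $\gamma\to1$, we have $\theta\sim\sqrt{2/h}$ and $\ln(1/\gamma)\sim1/h$.

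\subsection{Proof of Theorem \ref{upper}}

We show that the whole trajectory stays close to a fixed subspace of dimension $(m+2)r$. The part outside this subspace is at most half of the accumulated truncation error, plus noise. We use two preliminary lemmas. All lemmas are proved in the Appendix.

\begin{lem}\label{trunc}
For all $X$ and $W$, $\ \|\Pk(X+W)-X\|_F\le\|X-\Pk(X)\|_F+\sqrt{8k}\,\|W\|$.
\end{lem}

\begin{lem}\label{noise}
Let $t_0$ be deterministic and $X_{t_0}=V_*$. Then $\E\|W_t\|_F^2=\mathcal O(1/t)$. If also $\E\|\Pk(V_t)-V_*\|_F^2\to0$, then $\limsup_t t\,\E\|W_t\|^2\le ch^3(d+N)$.
\end{lem}

Take $X_{t_0}=V_*$, with $t_0$ chosen below. Set $\lambda=1-\gamma/\bar\gamma$ and $\pi_t=\prod_{j=t_0}^{t-1}(1-\lambda\alpha_j)$. Define the rescaled sequences
\[
E_t=\frac{X_t-V_*}{\pi_t},\quad D_t=\frac{V_tQ_t-X_t}{\pi_t},\quad \tilde W_t=\frac{W_t}{\pi_t},\quad Z_t=-\frac{V_*(I-Q_t)}{\pi_t}.
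\]
With $a_t=\alpha_t(1-\lambda)/(1-\lambda\alpha_t)\le\alpha_t$, equation \eqref{split} becomes
\begin{equation}\label{resc}
E_{t+1}=(1-a_t)E_t+a_t\bar\gamma P(E_t+D_t),\qquad E_t+D_t=(E_t+\tilde W_t)Q_t+Z_t.
\end{equation}

Fix a sample path and a time $\tau>t_0$. Give sequences $U=(U_t)_{t_0\le t<\tau}$ of $d\times N$ matrices the Hilbert norm $\tn U^2=\sum_ta_t\|U_t\|_F^2$. Define the orthogonal projection $\cQ$ by $(\cQ U)_t=U_tQ_t$. Define $Y=\cS U$ by $Y_{t_0}=0$ and $Y_{t+1}=(1-a_t)Y_t+a_tU_t$. Convexity and summation give
\begin{equation}\label{filter}
\|Y_\tau\|_F^2+\tn Y^2\le\tn U^2.
\end{equation}
Thus $\cS$, $\cQ$ and $\cA=\cQ\cS\cQ$ are linear contractions. They commute with left multiplication by $P$. They also preserve the property that all columns of a sequence lie in a given subspace of $\R^d$.

\begin{lem}\label{blaschke}
Let $\rho=e^{-\bar\theta}$ and $b(z)=(z-\rho)/(1-\rho z)$. Then $\|P^jb(P)^m\|\le3m\sqrt{\bar hC}$ for all $j\ge0$. There is a $t_0$, depending only on $\gamma,\bar\gamma,m$, such that $b(\bar\gamma\cA)^m$ has operator norm at most $2\rho^m$ for every path and every $\tau$.
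\end{lem}

By \eqref{resc}, we have $E=\sum_{j\ge1}(\bar\gamma P\cS)^jD$. We can also write $E=E'+E''$, where
\[
E''=\sum_{j\ge1}(\bar\gamma P\cS\cQ)^j\tilde W,\qquad E'=\bar\gamma P\cS(\cQ E'+Z).
\]
Put $\nu^2=k\sum_ta_t\|\tilde W_t\|^2$, so that $\tn{\cQ\tilde W}\le\nu$. Summing the two series gives
\begin{equation}\label{series}
\tn{E''}\le\bar h\sqrt C\,\nu,\qquad \tn{Pb(P)^mE'}\le3m\bar h^{3/2}\sqrt C\,(\tn D+\nu).
\end{equation}

The sequence $U=\cQ E'$ satisfies $(I-\bar\gamma P\cA)U=\bar\gamma P\cQ\cS Z$. We now use the ADI identity
\[
I-b(P)b(\bar\gamma\cA)=(1-\rho^2)(I-\rho P)^{-1}(I-\rho\bar\gamma\cA)^{-1}(I-\bar\gamma P\cA),
\]
which follows by clearing denominators. Multiply it by $\sum_{j=0}^{m-1}b(P)^jb(\bar\gamma\cA)^j$ and apply it to $U$. With $\mathcal V$ the column space of $V_*$, we find that all columns of $U-b(P)^mb(\bar\gamma\cA)^mU$ lie in
\[
\mathcal K=\sum_{j=0}^{m-1}b(P)^j(I-\rho P)^{-1}P\,\mathcal V.
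\]
Now $X_t/\pi_t=V_*/\pi_t+E''_t+(\bar\gamma P\cS(U+Z))_t$. This sequence therefore differs from
\[
E''+\bar\gamma\,\cS\,b(\bar\gamma\cA)^m\cQ\,Pb(P)^mE'
\]
by a sequence with columns in $\mathcal V+P\mathcal V+P\mathcal K$. That space has dimension at most $(m+2)r\le k$. The Eckart--Young theorem, Lemmas \ref{trunc} and \ref{blaschke}, \eqref{series} and \eqref{cond} now give
\[
\tn D\le\bar h\sqrt C\,\nu+\tfrac12(\tn D+\nu)+\sqrt8\,\nu,
\qquad\text{so}\qquad \tn D\le9\bar h\sqrt C\,\nu.
\]

By \eqref{resc} and \eqref{filter},
\[
\|E_\tau\|_F\le\tn{\bar\gamma P(E+D)}\le\sum_{j\ge1}\bar\gamma^j\|P^j\|\,\tn D\le9C\bar h^2\nu.
\]
Since $\pi_\tau/\pi_t\le((t+h)/(\tau+h))^{\lambda h}$, we obtain the pathwise bound
\begin{equation}\label{path}
\|X_\tau-V_*\|_F^2\le81\,C^2\bar h^4k\sum_{t=t_0}^{\tau-1}\alpha_t\Big(\frac{t+h}{\tau+h}\Big)^{\beta}\|W_t\|^2.
\end{equation}
Taking expectations and using Lemma~\ref{noise} proves the rate for $V_\tau=X_\tau+W_\tau$.

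For the last assertion, take $\bar\gamma=1-1/(4h)$. Then $\bar h=4h$, $\beta\ge3/2$ and $\bar\theta\ge\tanh\bar\theta=\sqrt{1-\bar\gamma^2}\ge1/(2\sqrt h)$. So \eqref{cond} holds with $m$ of order $\sqrt h\ln(2Ch)$. By Lemma~\ref{trunc},
\[
\|\Pk(V_\tau)-V_*\|_F\le2\|X_\tau-V_*\|_F+\sqrt{8k}\,\|W_\tau\|.
\]
This tends to zero in mean square, so the second part of Lemma~\ref{noise} applies. Substituting it here and in \eqref{path} gives \eqref{speed}. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}

We construct a stable motion in which the error rotates in task space without shrinking. We then realize this motion on a Markov chain and show that the noise can lead the iterate to it. Throughout, $\poly$ denotes a quantity between $1$ and $(mrh/\gamma)^c$, which may change between occurrences.

\begin{lem}\label{linear}
There are an integer $J\le\poly$, an orthogonal $P_1\in\R^{m\times m}$ with $P_1^J=I$ and no eigenvalue $1$, a vector $u_1\in\R^m$, and a matrix $\Psi_1$ with $\|\Psi_1^{-1}\|\le3he^{\theta m}$, such that
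\[
L_1=\Psi_1^{-1}(\gamma P_1-I)\Psi_1,\qquad v_1=\gamma\Psi_1^{-1}P_1u_1
\]
satisfy $L_1+L_1^\top=-v_1v_1^\top$ and $v_1^\top L_1^{-1}v_1=0$. The numbers $\|u_1\|$, $\|v_1\|$, $1/\|v_1\|$ and $\|L_1\|$ are at most $\poly$, and $\|e^{tL_1}\|\le2e^{-t/\poly}$ for $t\ge0$.
\end{lem}

Let $P_0,u,\Psi,L,v$ be the Kronecker products of $P_1,u_1,\Psi_1,L_1,v_1$ with $I_r$. Put $g=\one_N/\sqrt N$, and fix $H\in\R^{N\times r}$ with orthonormal columns orthogonal to $g$. For $Y\in\R^{k\times N}$, let $Q_Y$ be the orthogonal projection onto its row space.

\begin{lem}\label{trap}
There are $R_0\in\R^{k\times r}$, a number $\varepsilon_0\ge1/\poly$ and a set $\cT\subset\R^{k\times N}$ with the following properties. The set contains some $Y^\dagger$ with $Y^\dagger g=0$. Every $Y\in\cT$ satisfies $\|Y\|\le1/\varepsilon_0$ and $\sigma_k(Y(I-HH^\top))\ge\varepsilon_0$. Finally,
\[
Y+\alpha\big(LY+R_0H^\top+vH^\top Q_Y+\Xi\big)\in\cT
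\]
whenever $Y\in\cT$, $0\le\alpha\le\varepsilon_0$ and $\|\Xi\|\le\varepsilon_0$.
\end{lem}

\noindent\textbf{The instance.} Take $n=kJ$ classes of states, indexed by $(i,j)\in\{1,\dots,k\}\times\mathbb Z_J$. Each class has $M\ge2$ states, one of which is its hub. Every state of class $(i,j)$ moves to the hub of class $(i,j+1)$.

Let $\Lambda\in\R^{d\times n}$ copy the value of a class to all its states. Let $\iota\in\R^{d\times n}$ place that value at the hub only, and let $(Sf)(i,j)=f(i,j+1)$. Then
\[
P=\Lambda S\iota^\top,\qquad\Lambda^\top\Lambda=MI,\qquad\iota^\top\Lambda=\iota^\top\iota=I.
\]
Let row $(i,j)$ of $F\in\R^{n\times k}$ be row $i$ of $P_0^j/\sqrt J$. Then $F^\top F=I$, $SF=FP_0$, $F^\top S=P_0F^\top$ and $\one^\top F=0$. Set
\[
R=(\Lambda F\Psi R_0+\iota Fu)H^\top.
\]
Subtracting a non-hub row from the hub row in each class gives $FuH^\top$. Hence $R$ and $V_*$ have rank $r$, and $\Pi_*=HH^\top$.

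The policy chooses uniformly between two actions, which have the same transition and rewards $R(s,i)\pm\sigma$. The entries of $w_t$ are thus independent and uniform on $\{\pm\sigma\}$. We choose $\sigma$ below. The algorithm is homogeneous in the rewards and $V_0$, so a final rescaling puts the rewards in $[-1,1]$.

\medskip\noindent\textbf{Trapping.} Put $V^\dagger=\Lambda F\Psi Y^\dagger+\iota FuH^\top$, and start \eqref{split} at a time $t_1$ with $X_{t_1}=V^\dagger$. We claim that, for some $M\le\poly\cdot e^{2\theta m}$ and some $\epsilon>0$,
\begin{equation}\label{claim}
\alpha_t\le\epsilon\ \text{ and }\ \|W_t\|\le\epsilon\ \text{ for all }t\ge t_1
\quad\Longrightarrow\quad\inf_{t\ge t_1}\|V_t(I-\Pi_*)\|>0.
\end{equation}
By \eqref{split}, we can write $X_t=\Lambda(F\Psi Y_t+Y_t^\perp)+\iota FuH^\top$ with $F^\top Y_t^\perp=0$. Here $Y_{t_1}=Y^\dagger$, $Y_{t_1}^\perp=0$, and
\begin{align}
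\Psi Y_{t+1}&=(1-\alpha_t)\Psi Y_t+\alpha_t\big[\Psi R_0H^\top+\gamma P_0(\Psi Y_t+uH^\top+F^\top\iota^\top W_t)Q_t\big],\label{Y}\\
Y^\perp_{t+1}&=(1-\alpha_t)Y_t^\perp+\alpha_t\gamma S\big(Y_t^\perp+(I-FF^\top)\iota^\top W_t\big)Q_t.\notag
\end{align}
The second recursion gives $\|Y_t^\perp\|\le h\epsilon$. The first is the update in Lemma~\ref{trap}, with
\[
\Xi_t=\big((L+I)Y_t+vH^\top\big)(Q_t-Q_{Y_t})+\gamma\Psi^{-1}P_0F^\top\iota^\top W_tQ_t.
\]

Suppose that $Y_t\in\cT$ and $(h\sqrt M+1)\epsilon\le1$. Then $V_t$ is within $\|u\|+1$ of the rank-$k$ matrix $\Lambda F\Psi Y_t$. Therefore $\|V_t(I-Q_t)\|\le\|u\|+1$, and
\begin{equation}\label{heavy}
\sqrt M\,\|\Psi Y_t(I-Q_t)\|\le2(\|u\|+1).
\end{equation}
The projections $Q_t$ and $Q_{Y_t}$ have equal rank, and $\sigma_k(Y_t)\ge\varepsilon_0$. It follows that
\begin{equation}\label{angle}
\|Q_t-Q_{Y_t}\|=\|Q_{Y_t}(I-Q_t)\|\le\frac{2(\|u\|+1)\|\Psi^{-1}\|}{\varepsilon_0\sqrt M}\le\frac{\poly\cdot e^{\theta m}}{\sqrt M}.
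\end{equation}
Choose $M\le\poly\cdot e^{2\theta m}$ so that the first term of $\Xi_t$ has norm at most $\varepsilon_0/3$. Then choose $\epsilon\le\varepsilon_0$ so that the second term does too. By induction, $Y_t\in\cT$ for all $t\ge t_1$. Hence
\[
\|V_t(I-HH^\top)\|\ge\sqrt M\,\varepsilon_0/\|\Psi^{-1}\|-\epsilon,
\]
which proves \eqref{claim} for small $\epsilon$. The number of states $d=kJM$ is as stated.

The next lemma allows us to make the rewards nonnegative.

\begin{lem}\label{shift}
Replace $R$ by $R+B\one g^\top$, $V^\dagger$ by $V^\dagger+hB\one g^\top$, and the truncation rank by $k+1$. For all large $B$, the new problem has rank $r+1$ and \eqref{claim} still holds.
\end{lem}

The remaining argument applies to both problems. Its choice of $\sigma$ does not depend on $B$, so we may afterwards take $B$ large enough that all rewards are nonnegative.

\medskip\noindent\textbf{Reaching the trap.} Write $|\cdot|_\infty$ for the largest absolute entry, and let $\osc(V)$ be the largest Euclidean distance between two rows of $V$. Set
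\[
A=h^2\sqrt d\,\osc(R)+|V^\dagger-V_*|_\infty+1,\qquad\sigma=12A\sqrt{dN}.
\]
Given $V_0$, we exhibit a noise sequence along which $V_t\to V^\dagger$.

First start \eqref{split} at time $0$ with $W_0=0$. Choose $w_t=-\sigma\operatorname{sign}(W_t)$ entrywise, with $\operatorname{sign}(0)=1$. Then $W_t\to0$. Since $\osc(PV_tQ_t)\le\osc(V_t)$, equation \eqref{split} gives $\limsup\osc(V_t)\le h\osc(R)$. Comparing $V_t$ with a matrix of identical rows yields
\[
\limsup\|V_t-V_tQ_t\|_F\le h\sqrt d\,\osc(R).
\]
Since $\gamma P$ contracts $|\cdot|_\infty$, equation \eqref{split} then gives $\limsup|V_t-V_*|_\infty\le h^2\sqrt d\,\osc(R)$. So $V_t$ eventually lies in the box $|V-V^\dagger|_\infty\le A$.

In this box the drift of \eqref{td}, which is $(\gamma P-I)(V_t-V_*)-\gamma P(V_t-V_tQ_t)$, has entries bounded by $3\|V_t-V_*\|_F\le\sigma/2$. At a sufficiently late time, switch to $w_t=-\sigma\operatorname{sign}(V_t-V^\dagger)$. The absolute value $\ell_t$ of any entry of $V_t-V^\dagger$ then satisfies
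\[
\ell_{t+1}\le\max\{\ell_t-\alpha_t\sigma/2,\ 3\alpha_t\sigma/2\}.
\]
Thus $V_t$ stays in the box and tends to $V^\dagger$.

Every finite noise sequence has positive probability. So for every large $t_1$, the event $\|V_{t_1}-V^\dagger\|\le\epsilon/2$ has positive probability. Put $\Sigma_t=\sum_{j=t_1}^{t-1}\alpha_jw_j$. Since $\sum_j\alpha_j^2<\infty$, Doob's inequality shows that $\sup_t\|\Sigma_t\|\le\epsilon/2$ with probability at least $1/2$ when $t_1$ is large. These two events are independent.

On their intersection, restart \eqref{split} with $X_{t_1}=V^\dagger$. The identity
\[
\Sigma_{t+1}-W_{t+1}=(1-\alpha_t)(\Sigma_t-W_t)+\alpha_t\Sigma_t
\]
gives $\|W_t\|\le\epsilon$ for all $t\ge t_1$. Now \eqref{claim} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thmvi}}

Put $E_t=V_t-V_*$ and $T_t=V_t-V_tQ_t$, so that $E_{t+1}=\gamma P(E_t-T_t)$. Unrolling \eqref{vi} for $m$ steps writes $V_t$ as a matrix of rank at most $(m+1)r$ plus $(\gamma P)^mE_{t-m}Q_{t-m}\cdots Q_{t-1}$. Hence, for $t\ge m$,
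\[
\|T_t\|_F\le\|(\gamma P)^mE_{t-m}\|_F\le\sqrt C\Big(\gamma^t\|E_0\|_F+\sum_{j=m+1}^t\gamma^j\|T_{t-j}\|_F\Big).
\]
If $h\sqrt C\gamma^{m+1}<1$, this shows first that $T_t$ is bounded and then that $\limsup\|T_t\|_F=0$. Thus $E_t\to0$.

For the periodic orbit, first let $r=1$ and $M=\lfloor4\gamma^{-2m}\rfloor+1$. Define $x>0$ by $1+Mx^2=M\gamma^{2m}/4$. Take layers $1,\dots,m$ of $M$ states each, and a layer $0$ with one state. Each state of layer $j\ge1$ moves to a state of layer $j-1$. Layer $0$ moves to an absorbing state with reward and value zero.

Let $q_*,q_0,\dots,q_{m-1}$ be the standard row basis of $\R^{m+1}$, with numerical indices read modulo $m$. The reward rows are $q_*$ in layer $0$, $-\gamma q_*/2$ in layer $1$, $xq_*$ in layer $m$, and zero elsewhere. Consider
\[
V_t(0)=q_*,\qquad V_t(j)=\tfrac12\gamma^jq_{t-j}\quad(1\le j<m),\qquad V_t(m)=\tfrac12\gamma^mq_t+xq_*.
\]
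The matrix $V_t^\top V_t$ has eigenvalues $M\gamma^{2j}/4$ on $q_{t-j}$ for $1\le j<m$, and $M\gamma^{2m}/4\pm Mx\gamma^m/2$ on $q_*\pm q_t$. Truncation to rank $m$ removes the direction $q_*-q_t$. It leaves layers $1,\dots,m-1$ unchanged and replaces row $0$ by $(q_*+q_t)/2$. Substitution verifies \eqref{vi}.

For general $r$, take $r$ copies on disjoint states and tasks. There are $r(mM+2)\le6mr\gamma^{-2m}$ states. \hfill$\square$

\section{Discussion and Future Work}

A rank that represents the value functions exactly need not be enough to learn them by bootstrapping. Corollary~\ref{main} gives the additional rank needed in the worst case. We note one extension and two limitations.

\begin{itemize}
\item \textbf{Other State Weightings:} Suppose the SVD weights states by a positive distribution $\mu$. After conjugation by $\operatorname{diag}(\mu)^{1/2}$, the convergence proof applies with $C=\sup_j\|P^j\|_{L^2(\mu)}^2$. By Jensen's inequality, this is at most the concentrability coefficient $\sup_{j,s}(\mu P^j)(s)/\mu(s)$. The required rank is therefore logarithmic in that coefficient.
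\item \textbf{Below the Threshold:} Theorem~\ref{lower} treats multiples of $2r$, and its failure probability may be very small. It does not describe typical chains. For rewards restricted to $[0,1]$, our bounds place the factor $r$ in the formula for $k_{\rm TD}$ between $r-1$ and $r$.
\item \textbf{Statistical Constants:} We have not optimized the factor $C^2h^8$ in \eqref{speed}. The bound gives an acceleration when the mismatch and the horizon are small relative to $\min\{d,N\}/k$.
\end{itemize}

\section{Appendix}

\subsection*{Proof of Lemma \ref{trunc}}
Put $D=\Pk(X+W)-X$ and $D_0=\Pk(X)-X$. Optimality of the truncated SVD gives $\|D-W\|_F\le\|D_0-W\|_F$. Since $D-D_0$ has rank at most $2k$,
\[
\|D\|_F^2-\|D_0\|_F^2\le2\langle D-D_0,W\rangle\le\sqrt{8k}\,\|W\|\,(\|D\|_F+\|D_0\|_F).
\]
The claim follows by factoring the left side.

\subsection*{Proof of Lemma \ref{noise}}
Let $\mu_t^2=\max_s\E\|V_t(s,\cdot)\|^2$. Multiplication by $Q_t$ does not increase row norms. So the row of sampled next-state values at $s$ has second moment at most $\sum_{s'}P(s,s')\E\|V_t(s',\cdot)\|^2\le\mu_t^2$. Hence
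\[
\mu_{t+1}\le(1-\alpha_t)\mu_t+\alpha_t(\sqrt N+\gamma\mu_t),
\]
and both $\mu_t$ and $\E\|w_t\|_F^2$ are bounded.

Write $W_t=\omega_tW_{t_0}+\sum_{j=t_0}^{t-1}\omega_{t,j}w_j$ with deterministic weights. We have $\omega_t=\mathcal O(t^{-h})$, and $\omega_{t,j}=\mathcal O(t^{-h})$ for fixed $j$. Induction using $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$ gives $\sum_j\omega_{t,j}^2\le\alpha_{t-1}$. Orthogonality of martingale differences proves the first claim.

For the second, let $w_t^*(s,i)=R_t(s,i)+\gamma V_*(s',i)-V_*(s,i)$. The martingale difference $w_t-w_t^*$ has second moment at most $d\,\E\|\Pk(V_t)-V_*\|_F^2\to0$. Its weighted sum therefore has second moment $o(1/t)$, as does the initial term.

The variables $w_t^*(s,i)$ are independent, centered and bounded by $2h$. So $\sum_j\omega_{t,j}w_j^*$ has independent centered entries with sub-Gaussian norm at most $ch\sqrt{\alpha_{t-1}}$. A $d\times N$ matrix with independent centered entries of sub-Gaussian norm at most $K$ has expected squared spectral norm at most $cK^2(d+N)$ \cite[Theorem 4.4.5]{versh}. This proves the claim.

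\subsection*{Proof of Lemma \ref{blaschke}}
We use $\bar\gamma(1+\rho^2)=2\rho$. On the unit circle, $|b|=1$ and $|b'|\le(1+\rho)/(1-\rho)\le\sqrt{2\bar h}$. Write $b(z)^m=\sum_lb_lz^l$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_l|b_l|\le1+\frac\pi{\sqrt6}\Big(\sum_ll^2b_l^2\Big)^{1/2}\le1+\frac\pi{\sqrt6}\,m\sqrt{2\bar h}\le3m\sqrt{\bar h}.
\]
Since every power of $P$ has norm at most $\sqrt C$, the first claim follows.

For $Y=\cS U$, expand $\|Y_{t+1}\|_F^2$ and sum over $t$ to obtain $0\le2\langle U-Y,Y\rangle+\alpha_{t_0}\tn{U-Y}^2$. Hence
\[
\tn Y^2-\langle U,Y\rangle\le2\alpha_{t_0}\tn U^2.
\]
Applying this to $\cQ U$ shows that it also holds for $Y=\cA U$. For this $Y$,
\[
\tn{\bar\gamma Y-\rho U}^2-\rho^2\tn{U-\rho\bar\gamma Y}^2=2\bar\gamma\rho(1-\rho^2)\big(\tn Y^2-\langle U,Y\rangle\big)\le4\alpha_{t_0}\tn U^2.
\]
Also $\tn U\le\bar h\tn{U-\rho\bar\gamma Y}$. So the squared operator norm of $b(\bar\gamma\cA)$ is at most $\rho^2+4\alpha_{t_0}\bar h^2$. It suffices to take $t_0$ large.

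\subsection*{Proof of Lemma \ref{linear}}
Here let $\rho=e^{-\theta}$ and $b(z)=(z-\rho)/(1-\rho z)$. Let $\Omega$ be the signed cyclic shift with $\Omega^m=-I$, chosen so that $z_0,\Omega z_0,\dots,\Omega^{m-1}z_0$ is the standard basis. Since $m$ is even, $\Omega$ has no real eigenvalue. Its eigenvalues are at distance at least $2/m$ from $1$.

Applying the inverse function of $b$ to $\Omega$ gives a real orthogonal matrix, which is an orthogonal sum of plane rotations. Round their angles to the nearest multiples of $2\pi/J$, where $J=\lceil9m^2\sqrt h\rceil$, and call the result $P_1$. Since $|b'|\le\sqrt{2h}$ on the unit circle, the orthogonal matrix $O=b(P_1)$ satisfies $\|O-\Omega\|\le1/(2m^2)$. Thus neither $O$ nor $P_1$ has eigenvalue $1$. Also, $[z_0,Oz_0,\dots,O^{m-1}z_0]$ is within $1/2$ of the identity.

Define
\[
\Gamma=\frac{\rho(1-\rho^2)}\gamma\sum_{j\ge0}\rho^{2j}\,O^jz_0(O^jz_0)^\top,\qquad q=(I-\rho P_1)z_0.
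\]
We have $1/2\le\rho/\gamma\le1$ and $1-\rho^2\ge h^{-1/2}$. Hence $\rho^{2m}(8\sqrt h)^{-1}I\preceq\Gamma\preceq I$. Multiply the identity $\Gamma-\rho^2O\Gamma O^\top=\gamma^{-1}\rho(1-\rho^2)z_0z_0^\top$ by $I-\rho P_1$ on the left and by its transpose on the right. Using $\gamma(1+\rho^2)=2\rho$, we get
\[
(\gamma P_1-I)\Gamma+\Gamma(\gamma P_1-I)^\top=-qq^\top.
\]
Take $\Psi_1=\Gamma^{1/2}$ and $u_1=\gamma^{-1}P_1^\top q$. Then $L_1+L_1^\top=-v_1v_1^\top$, and the bounds on $\Psi_1^{-1}$ and $u_1$ hold. By the matrix determinant lemma,
\[
1+v_1^\top L_1^{-1}v_1=\frac{\det(L_1+v_1v_1^\top)}{\det L_1}=\frac{\det(-L_1^\top)}{\det L_1}=(-1)^m=1.
\]

Next, $\|v_1\|^2=-2\operatorname{tr}L_1\in[2m/h,4m]$. In a unitary Schur basis, the strictly upper triangular part of $L_1$ equals that of $-v_1v_1^\top$. Its eigenvalues have modulus at most $2$, so $\|L_1\|\le2+4m$. Finally, $\|e^{tL_1}\|\le\min\{1,\|\Psi_1^{-1}\|e^{-t/h}\}$. This is at most $1/2$ at time $h\ln(2\|\Psi_1^{-1}\|)\le\poly$, and the semigroup property gives the decay bound.

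\subsection*{Proof of Lemma \ref{trap}}
\textbf{An equilibrium.} Put $x=YH$ and $G=Y(I-HH^\top)Y^\top$. When $G\succ0$, put $\Delta=(I+x^\top G^{-1}x)^{-1}$. Then $H^\top Q_Y=x^\top(G+xx^\top)^{-1}Y=\Delta x^\top G^{-1}Y$. The flow $\dot Y=LY+R_0H^\top+vH^\top Q_Y$ therefore induces
\begin{equation}\label{ode}
\dot x=Lx+R_0+v(I-\Delta),\qquad\dot G=LG+GL^\top+v\Delta x^\top+x\Delta v^\top.
\end{equation}
Let $\kappa=\|v_1\|^2$, and let $\delta\in(0,1/2]$ be fixed below. Set
\[
a=2(1-\delta)/\kappa,\qquad z_\circ=(x_\circ,G_\circ)=(av,\,2a\delta I),\qquad R_0=-aLv-(1-\delta)v.
\]
At $z_\circ$ we have $\Delta=\delta I$ and $G^{-1}x\Delta=v/2$. Since $L+L^\top=-vv^\top$, the point $z_\circ$ is an equilibrium.

\medskip\noindent\textbf{Its stability.} The linearization at $z_\circ$, in variables $(x',G')$ with $G'$ symmetric, is
\begin{align*}
\dot x'&=Lx'-v\Delta',\\
\dot G'&=LG'+G'L^\top+\delta(vx'^\top+x'v^\top)+2a\,v\Delta'v^\top,\\
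\Delta'&=\tfrac14v^\top G'v-\tfrac\delta2(v^\top x'+x'^\top v).
\end{align*}
We use Frobenius norms on these variables. Write the generator as $\cJ=\cJ_0+\mathcal B\mathcal C$, where $\mathcal C(x',G')=\Delta'$ and $\mathcal B\Delta'=(-v\Delta',2av\Delta'v^\top)$. The operator $\cJ_0$ is block triangular, so Lemma~\ref{linear} gives $\|e^{t\cJ_0}\|\le\poly\cdot e^{-t/\poly}$.

Put $f(t)=v_1^\top e^{tL_1}v_1$ and $f_1(t)=\int_0^tf$, and note that $v^\top e^{tL}v=f(t)I_r$. For a symmetric $r\times r$ matrix $\eta$, variation of constants shows that $(x',G')=e^{t\cJ_0}\mathcal B\eta$ satisfies
\[
v^\top x'=-f(t)\eta,\qquad v^\top G'v=\big(2af(t)^2-2\delta f(t)f_1(t)\big)\eta.
\]
Thus $\mathcal Ce^{t\cJ_0}\mathcal B$ is multiplication by the scalar
\[
\phi(t)=(1-\delta)K(t)+\delta\psi(t),\qquad K=f^2/\kappa,\qquad\psi=f\,(1-f_1/2).
\]
The identity $L_1+L_1^\top=-v_1v_1^\top$ gives $\int_0^\infty e^{tL_1}v_1v_1^\top e^{tL_1^\top}dt=I$, so $K$ is a probability density. Also $f_1(\infty)=-v_1^\top L_1^{-1}v_1=0$, so $\int_0^\infty\psi=0$.

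Let hats denote Laplace transforms. There is a number $p$ with $1\le p\le\poly$, independent of $\delta$, such that for $\operatorname{Re}\zeta\ge0$,
\begin{equation}\label{laplace}
|\hat\psi(\zeta)|\le p\min\{1,|\zeta|\},\qquad1-\operatorname{Re}\hat K(\zeta)\ge\min\{1,|\zeta|^2\}/p.
\end{equation}
The first bound follows from $\int\psi=0$ and $\int(1+t)|\psi|\le\poly$. For the second, $f(0)=\kappa$ and $|\dot f|\le\kappa\|L_1\|$. So $K\ge\kappa/4$ on $[0,t_*]$, where $t_*=1/(2\|L_1\|)$. Consequently,
\[
1-\operatorname{Re}\hat K(\zeta)\ge\frac{\kappa t_*}4\,\chi(\zeta t_*),\qquad\chi(z)=\int_0^1(1-\operatorname{Re}e^{-zs})\,ds.
\]
On the closed right half-plane, $\chi$ is continuous, is positive away from $0$, and tends to $1$ at infinity. Near $0$ it is at least $|z|^2/6-\mathcal O(|z|^3)$. Hence $\chi(z)\ge\min\{1,|z|^2\}/c$, which proves \eqref{laplace}.

Choose $\delta=1/(8p^4)$. Treating $|\zeta|\le1/(2p)$ and $|\zeta|>1/(2p)$ separately gives
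\[
\operatorname{Re}(1-\hat\phi)=(1-\delta)(1-\operatorname{Re}\hat K)+\delta(1-\operatorname{Re}\hat\psi)\ge\delta/2.
\]
With $\mathcal R=(\zeta-\cJ_0)^{-1}$, the resolvent
\[
(\zeta-\cJ)^{-1}=\mathcal R+(1-\hat\phi(\zeta))^{-1}\,\mathcal R\mathcal B\mathcal C\mathcal R
\]
therefore exists and has norm at most $\poly$ for $\operatorname{Re}\zeta\ge0$. In particular, all eigenvalues of $\cJ$ have negative real part.

\medskip\noindent\textbf{An invariant set.} We have $\|\cJ\|\le\poly$, and the resolvent has norm at most $2/|\zeta|$ for $|\zeta|\ge2\|\cJ\|$. By Plancherel's theorem, the quadratic form $\Phi(z)=\int_0^\infty\|e^{t\cJ}z\|^2dt$ is at most $\poly\cdot\|z\|^2$. It is also at least $\|z\|^2/(2\|\cJ\|)$, and its derivative along the linear flow is $-\|z\|^2$.

On the ball of radius $\min\{1,a\delta\}$ around $z_\circ$, we have $G\succeq a\delta I$. There the vector field \eqref{ode} and its first two derivatives are bounded by $\poly$. On a smaller ball, of radius $1/\poly$, the derivative of $\Phi(z-z_\circ)$ along \eqref{ode} is therefore at most $-\|z-z_\circ\|^2/2$.

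Choose $\ell\ge1/\poly$ so that the ellipsoid $\Phi(z-z_\circ)\le\ell$ lies in this smaller ball. Let $\cT$ consist of all $Y$ whose pair $(x,G)$ lies in the ellipsoid. The singular value bounds follow. Since $N\ge k+r+1$, the pair $z_\circ$ is realized by some $Y^\dagger$ with $Y^\dagger g=0$.

The update in the lemma changes $(x,G)$ by $\alpha$ times the field \eqref{ode}, up to an error of norm at most $\poly\cdot\alpha(\alpha+\|\Xi\|)$. The new value of $\Phi$ is thus at most
\[
(1-\alpha/\poly)\,\ell+\poly\cdot\alpha(\alpha+\|\Xi\|).
\]
This is at most $\ell$ when $\alpha$ and $\|\Xi\|$ are at most a suitable $\varepsilon_0\ge1/\poly$.

\subsection*{Proof of Lemma \ref{shift}}
The new reward matrix has rank $r+1$, and $\Pi_*=HH^\top+gg^\top$. Write
\[
X_t=\Lambda(F\Psi Y_t+Y_t^\perp)+\iota FuH^\top+\one y_t^\top,
\]
where $Y_t^\perp$ is now orthogonal to both $F$ and $\one$. Equation \eqref{Y} and the bound $\|Y_t^\perp\|\le h\epsilon$ are unchanged. In addition, $y_{t_1}=hBg$ and
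\[
y_{t+1}^\top=(1-\alpha_t)y_t^\top+\alpha_t\big[Bg^\top+\gamma(y_t^\top+n^{-1}\one^\top\iota^\top W_t)Q_t\big].
\]

All $\mathcal O$-bounds below are uniform in $t$ and $B$. Since $P_0$ is orthogonal, \eqref{Y} gives $Y_t=\mathcal O(1)$. Hence $V_t=\one y_t^\top+\mathcal O(1)$. It follows that $V_t(I-Q_t)=\mathcal O(1)$ and $y_t^\top(I-Q_t)=\mathcal O(1)$. The recursion for $y_t$ now gives $y_t=hBg+\mathcal O(1)$, and therefore
\[
g^\top(I-Q_t)=\mathcal O(1/B).
\]

The matrix $\Lambda F\Psi Y_t+\one y_t^\top$ has rank at most $k+1$, and $\one^\top\Lambda F=0$. So \eqref{heavy} still holds. Put $Y_t'=Y_t(I-gg^\top)$, and suppose that $Y_t'\in\cT$. The argument for \eqref{angle} bounds $\|Q_t-Q_{Y_t'}-gg^\top\|$ by the same quantity plus $\mathcal O(1/B)$.

Multiply \eqref{Y} on the right by $I-gg^\top$, and use $Y_tgg^\top Q_t(I-gg^\top)=\mathcal O(1/B)$. This shows that $Y_t'$ follows the update in Lemma~\ref{trap} with $\|\Xi_t\|\le2\varepsilon_0/3+\mathcal O(1/B)$. Since $Y_{t_1}'=Y^\dagger$, it stays in $\cT$ for large $B$. The lower bound on $\|V_t(I-\Pi_*)\|$ follows as before.

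\end{document}
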